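# The Inverse Singular Value Problem for Compact Volterra Convolution Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

The singular value sequences of nonzero compact Volterra convolution operators on $L^2(0,1)$ are characterized. They are precisely the positive nonincreasing sequences $\sigma_j\to0$ with $\sum j^{-2}\log(1/\sigma_j)<\infty$. No regularity of the sequence is assumed, so arbitrary gaps, clusters and multiplicities are allowed. A solution can always be taken real and injective. It is obtained as a limit of triangular Toeplitz matrices, each selected by maximizing an explicit function on a polytope of interlacing arrays. The main step is a comparison estimate for the maximizers, from which it follows that no singular value is lost in the limit.

## 1. Introduction.

The inverse singular value problem asks for a matrix with prescribed singular values in a given affine family. Chu [2] proposed numerical methods for it and raised the question of existence, pointing to the inverse Toeplitz eigenvalue problem as a model. That model problem was later settled by Landau [8]. Its natural counterpart for singular values is the following:

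> **(TISVP)** Given $\sigma_1^*\ge\dots\ge\sigma_N^*\ge0$, find $c_0,\dots,c_{N-1}$ such that the lower triangular Toeplitz matrix $T_N:=(c_{i-j})_{i,j=1}^N$, with $c_i=0$ for $i<0$, has these singular values.

Such matrices discretize the operator

$$(Tf)(x)=\int_0^x c(x-y)f(y)\,dy,\qquad 0<x<1. \tag{1}$$

The singular values of (1) measure the ill-posedness of a Volterra equation of the first kind. They are also the Hankel singular values of a linear system whose impulse response has finite duration.

We call a bounded operator on $L^2(0,1)$ a *convolution operator* if it commutes with the truncated right translations. This includes (1) for every integrable kernel, and it also admits kernels that are distributions. The operator is *real* if it preserves real functions. Our subject is this problem:

> **(VISVP)** Given $\sigma_1^*\ge\sigma_2^*\ge\dots\ge0$ with $\sigma_1^*>0$ and $\sigma_j^*\to0$, find a compact convolution operator whose singular values, counted with multiplicity, are exactly $\sigma_1^*,\sigma_2^*,\dots$.

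Let $\Pi$ denote reversal, both of the entries of a vector and of the interval $(0,1)$. Then $T\Pi$ is a Hankel operator on a finite interval.

For Hankel operators with no restriction on the support, the inverse problem is well understood. Treil [15] described their moduli, and Megretskii, Peller and Treil [9] their self-adjoint spectral types. Gérard and Grellier [4, 5] parametrized the compact ones by spectral data. In that setting every nonincreasing null sequence occurs. For kernels with specified singularities, direct estimates of singular values can be found in [6, 11]. The (TISVP) has recently been solved with complex entries for all positive data [16, Example 3.7.17]. These results do not decide the (VISVP), where an obstruction appears. We show that there is exactly one.

THEOREM 1.1. *The (VISVP) has a solution if and only if all $\sigma_j^*$ are positive and*

$$\sum_{j=1}^\infty \frac{\log(1/\sigma_j^*)}{j^2}<\infty. \tag{2}$$

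*In that case there is a real injective solution $T$ such that the self-adjoint operator $T\Pi$ has the eigenvalues $(-1)^{j-1}\sigma_j^*$.*

For example, a sequence that equals $\exp(-j/\log^p j)$ for large $j$ occurs if and only if $p>1$. Arbitrarily slow decay occurs. So does the staircase that takes the constant value $\exp(-2^{m^2}/m^2)$ on each range $2^{m^2}\le j<2^{(m+1)^2}$.

Necessity is proved in Section 2. For sufficiency we approximate by solutions of the (TISVP). The difficulty is that singular vectors may concentrate, or oscillate ever faster, as $N\to\infty$. Their singular values then disappear from the limit, and this must happen when (2) fails.

In Section 3 we therefore select a particular real solution by a variational principle. In Section 4 we write the objective as a sum of local costs and bound them from below, with a sharp leading constant. In Section 5 we compare the maximizer with an explicit competitor. The errors in this comparison are summable over scales when (2) holds. The limit is taken in Section 6, and Section 7 gives two consequences.

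Several ingredients have earlier sources. Requiring alternating eigenvalues for all sections of a matrix is Landau's idea [8], which builds on the spectral theory of Delsarte and Genin [3]. Our objective resembles the discrete Ruijsenaars–Schneider action of Nijhoff, Ragnisco and Kuznetsov [10]. Lemma 3.3 is a recursion of the classical Schur–Levinson type. The tail bound in Lemma 4.1 is a variant of the Stein–Weiss lemma [13].

Throughout, $C$ denotes an absolute constant that may change from line to line. We put

$$L(x):=\log\coth(|x|/2),\qquad \Lambda(x):=\int_0^xL(\xi)\,d\xi .$$

Thus $L(x)=\int_x^\infty d\xi/\sinh\xi$ for $x>0$, and $L$ is integrable on the line.

## 2. A Necessary Condition.

Let $T\ne0$ be a compact convolution operator with singular values $\sigma_j$. We use two classical results on the upper half-plane.

By Sarason's theorem [12], $T$ is unitarily equivalent to the compression to $H^2\ominus e^{iz}H^2$ of multiplication by some $\varphi\in H^\infty$. Hence the $\sigma_j$ are the singular values of the Hankel operator with symbol $e^{-iz}\varphi$. By the theorem of Adamjan, Arov and Krein [1], $\sigma_{n+1}$ is the $L^\infty$ distance from this symbol to the functions $h/b$, where $h\in H^\infty$ and $b$ is a Blaschke product of degree at most $n$.

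Write the symbol as $e^{-i\tau z}\psi$, where $\psi\in H^\infty$ has no factor $e^{i\delta z}$ with $\delta>0$. Since $T\neq0$, we have $\tau>0$. After dilation and scaling we may assume $\tau=1$ and $\|\psi\|_\infty\le1$.

For large $n$ set $\rho:=8\pi n$ and $t:=\min\{\log(1/\sigma_{n+1}),\rho\}$. There are $b,h$ as above with $\|b\psi-e^{iz}h\|_\infty\le2e^{-t}$, and so $\|h\|_\infty\le3$. It follows that $|b\psi|\le5e^{-t}$ on the line $\operatorname{Im}z=t$. A zero $a$ of $b$ contributes $2\pi\min\{t,\operatorname{Im}a\}$ to the integral of $\log(1/|b|)$ over that line. Since $t\to\infty$ with $n$, we obtain

$$\int_\rho^{2\rho}\log\frac1{|\psi(x+it)|}\,dx\ \ge\ \rho(t-\log5)-2\pi nt\ \ge\ \frac{\rho t}2. \tag{3}$$

Let $\mu$ be the boundary measure in the canonical factorization of $\psi$, with an additional mass $\operatorname{Im}a$ at each zero $a$. Then $\int(1+|a|^2)^{-1}d\mu<\infty$. The part of $\mu$ in the annulus $\mathcal A_\rho:=\{\rho/4\le|a|\le8\rho\}$ contributes at most $C\mu(\mathcal A_\rho)$ to the left side of (3). The rest contributes at most

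$$C\rho t\int\frac{d\mu(a)}{\rho^2+|a|^2}=o(\rho t).$$

Therefore $t/\rho\le C\mu(\mathcal A_\rho)/\rho^2$, which is summable over $n=2^m$. In particular $t<\rho$ eventually, and $\sum_m2^{-m}\log(1/\sigma_{2^m+1})<\infty$. This is equivalent to (2).

## 3. A Variational Approach for TISVP.

A *pattern* is an array of real numbers $t_j^k$, $1\le j\le k\le N$, such that

$$t_j^{k+1}\le t_j^k\le t_{j+1}^{k+1}. \tag{4}$$

Its last row $t_1^N<\dots<t_N^N$ is prescribed and is always strictly increasing. These patterns form a compact polytope. On it we maximize the continuous function

$$S:=\sum_{k=1}^{N-1}\ \sum_{i\le k,\ j\le k+1}(-1)^{i+j}\Lambda(t_i^k-t_j^{k+1}). \tag{5}$$

Put $\ell_k(t):=\sum_j(-1)^{j-1}L(t-t_j^k)$ and $\ell_0:=0$. Then

$$\frac{\partial S}{\partial t_j^k}=(-1)^{j-1}(\ell_{k+1}-\ell_{k-1})(t_j^k). \tag{6}$$

LEMMA 3.1. *At every maximizer, all the inequalities (4) are strict.*

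Proof. Suppose a value $t$ occurs in two consecutive rows. Start from the first such pair, and follow the multiplicity of $t$ for as long as it increases. It takes the values $1,2,\dots,m$, and the run ends in a row $k<N$.

Let $t$ occupy the indices $(p,q]$ in row $k$, so that $q-p=m$. In row $k-1$ it occupies $(p,q-1]$. In row $k+1$ it occupies

(i) $(p,q]$, or (ii) $(p+1,q+1]$, or (iii) $(p+1,q]$, with $m\ge2$.

The entry $t_q^k$ is free to increase in cases (i) and (iii). The entry $t_{p+1}^k$ is free to decrease in cases (ii) and (iii). For small $x$, the function $(\ell_{k+1}-\ell_{k-1})(t+x)$ equals $\epsilon L(x)$ plus a smooth function, where $\epsilon$ is an integer.

In case (i), $\epsilon=(-1)^{q-1}$, so increasing $t_q^k$ increases $S$. In case (ii), $\epsilon=-(-1)^p$, and in case (iii) with $m$ even, $\epsilon=-2(-1)^p$. In both, decreasing $t_{p+1}^k$ increases $S$.

There remains case (iii) with $m\ge3$ odd. Here $\epsilon=0$. The two free entries have indices of the same parity, so maximality forces $\ell_{k+1}-\ell_{k-1}$ to vanish at $t$. Moving $t_q^k$ to $t+x$ thus changes $S$ by $O(x^2)$. After this move, $t_{q-1}^{k-1}$ may be moved to $t+\xi$ for $0<\xi<x$. By (6), the derivative of $S$ along the second move is $L(\xi)-L(x-\xi)+O(1)$. It exceeds $1$ until $\xi$ reaches a fixed small fraction of $x$. The gain is of order $x$, which contradicts maximality. □

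Define

$$\nu_k(t):=\#\{j:t_j^k\le t\},\qquad \chi_k:=(-1)^{\nu_k},$$

$$d_k(z):=\prod_{j\le k}\bigl(1-(-1)^{j-1}e^{-t_j^k}z\bigr),\qquad g_k(z):=\frac{d_k(-z)}{d_k(z)},$$

with $d_0=d_{-1}=1$. For real $t$ we have $g_k(e^t)=\chi_k(t)e^{\ell_k(t)}$. For $0<\operatorname{Im}\zeta<\pi$,

$$g_k(e^\zeta)=\exp\int\frac{1-\chi_k(t)}{2\sinh(t-\zeta)}\,dt. \tag{7}$$

THEOREM 3.2. *For every maximizer there are real $c_0,\dots,c_{N-1}$ such that, for each $k\le N$, the symmetric matrix $H_k:=T_k\Pi$ has the eigenvalues $(-1)^{j-1}e^{-t_j^k}$, $1\le j\le k$.*

Proof. By Lemma 3.1 the derivatives (6) vanish, and $\chi_{k+1}=-\chi_{k-1}$ at each $t_j^k$. Hence $g_{k+1}+g_{k-1}=0$ at the $2k$ points $\pm e^{t_j^k}$. Comparing degrees and values at $0$ gives

$$d_{k+1}(z)d_{k-1}(-z)+d_{k+1}(-z)d_{k-1}(z)=2d_k(z)d_k(-z). \tag{8}$$

For any real $c_0,c_1,\dots$, the polynomials $\det(I-zH_k)$ also satisfy (8). Indeed, deleting the last row and column of $H_{k+1}$ leaves $0\oplus H_{k-1}$. Deleting them from $H_{k+1}^2=T_{k+1}T_{k+1}^T$ leaves $H_k^2$. Now apply Cramer's rule to the last diagonal entry of

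$$(I-zH_{k+1})^{-1}+(I+zH_{k+1})^{-1}=2(I-z^2H_{k+1}^2)^{-1}.$$

Take $c_0=e^{-t_1^1}$, and suppose that $d_1,\dots,d_k$ have been realized. For any $c_k$, the difference $f(z):=d_{k+1}(z)-\det(I-zH_{k+1})$ satisfies

$$f(z)d_{k-1}(-z)=-f(-z)d_{k-1}(z).$$

The polynomials $d_{k-1}(\pm z)$ are coprime and $\deg f\le k+1$. Thus $f$ is a real multiple of $zd_{k-1}(z)$. The number $c_k$ appears only in the last diagonal entry of $H_{k+1}$, so it can be chosen to make $f=0$. □

LEMMA 3.3. *For these matrices fix $\operatorname{Im}z>0$, and let $\mathbf w_k:=(w^{k-1},\dots,w,1)^T$. Define $\gamma_k$ by $(1+\gamma_k)/(1-\gamma_k)=g_k(z)/g_{k-2}(z)$. Starting from $X_0=\delta_0=1$ and $Y_0=0$, put*

$$X_k=X_{k-1}+\gamma_kwY_{k-1},\quad Y_k=wY_{k-1}+\gamma_kX_{k-1},\quad \delta_k=(1-\gamma_k^2)\delta_{k-1}. \tag{9}$$

*Then*

$$\mathbf w_k^T(I-z^2H_k^2)^{-1}\mathbf w_k=\sum_{i=1}^kw^{2(k-i)}X_i^2/\delta_i . \tag{10}$$

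*For $w=1$ the $i$-th term is $\frac14\bigl(g_ig_{i-1}+2+(g_ig_{i-1})^{-1}\bigr)$.*

Proof. We define the quantities directly and verify (9). Let $x$ have last entry $1$ and solve $(I-z^2H_k^2)x=\delta_ke_k$. Put $X_k(w):=\mathbf w_k^Tx$, $Y_k(w):=z\mathbf w_k^TH_kx$ and $\gamma_k:=Y_k(0)$. The last entries of $x\pm zH_kx$ are

$$1\pm\gamma_k=\delta_kd_{k-2}(\pm z)/d_k(\pm z).$$

This gives the stated formula for $\gamma_k$.

Let $\varphi(w):=\sum c_iw^i$, and let a star denote reversal of $k$ coefficients. The polynomials $X_k,Y_k$ of degree less than $k$, and the number $\delta_k$, are determined by $X_k(0)=1$ and

$$Y_k^*-z\varphi X_k\equiv0,\qquad X_k^*-z\varphi Y_k\equiv\delta_kw^{k-1}\pmod{w^k}.$$

Choose $\gamma$ so that the coefficient of $w^k$ in the first expression is $-\gamma\delta_k$. Then $X_k+\gamma wY_k$ and $wY_k+\gamma X_k$ satisfy the conditions for $k+1$, with $\delta_{k+1}=(1-\gamma^2)\delta_k$. This proves (9).

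Formula (10) follows from the block inversion

$$(I-z^2H_k^2)^{-1}=\bigl((I-z^2H_{k-1}^2)^{-1}\oplus0\bigr)+xx^T/\delta_k.$$

The last assertion follows from $X_k\pm Y_k=\prod_{i\le k}(1\pm\gamma_i)$ at $w=1$. □

## 4. Lower Bounds for the Cost.

Write $n:=\nu_N$. A pattern is the same thing as a family of nondecreasing, right-continuous, integer-valued functions $\nu_k$ with $\nu_0=0$, $\nu_N=n$ and $\nu_{k+1}-\nu_k\in\{0,1\}$.

We regard $t_j^k$ as the position of *particle* $j$ at time $k$, with $t_{k+1}^k:=\infty$. A *crossing* is a pair $(j,t)$ with $1\le j\le n(t)$. It takes place at *level* $t$, in the *step* $k=k_j(t)$ for which $\nu_k(t)=j-1$ and $\nu_{k+1}(t)=j$. Note that $k_j(t)$ is increasing in $j$ and nonincreasing in $t$. An integral over a set of crossings means a sum over $j$ and an integral over $t$.

Define the *gain* and the *cost* of a crossing by

$$G(j,t):=\frac{(-1)^j}2\int_t^\infty\frac{(\chi_k+\chi_{k+1})(t')}{\sinh(t'-t)}\,dt',\qquad E(j,t):=\log\frac{2eN}\pi-G(j,t), \tag{11}$$

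where $k=k_j(t)$. The integrand vanishes for $t'<t_j^k$, so $|G|\le L(t_j^k-t)$. Explicitly,

$$G=\sum_{i\ge j}(-1)^{i-j}L(t_i^k-t)+\sum_{i>j}(-1)^{i-j}L(t_i^{k+1}-t).$$

Integrate this over $t_j^{k+1}\le t<t_j^k$ and sum over $j$. The result is the $k$-th term of (5) plus $P_{k+1}-P_k$, where $P_k:=\sum_{j<i}(-1)^{i+j}\Lambda(t_i^k-t_j^k)$. Since $P_N$ is prescribed, *maximizing $S$ is the same as maximizing the total gain $\int G$.*

In this section and the next, all parameters are fixed first and $N$ is then taken sufficiently large. The required size of $N$ never depends on the last row.

For $s\ge1$ we have $\int_0^\infty(L-s)_+\le Ce^{-s}$. Consider the crossings of a single particle in any set of at most $\Delta N$ steps. For fixed $\beta>0$ and $0<x\le\infty$, they satisfy

$$\int\Bigl(\log\frac\beta N+\bigl(L(t_j^k-t)-L(x)\bigr)_+\Bigr)_+\le C\beta\Delta\min\{x,1\}, \tag{12}$$

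and in particular

$$\int(\log\beta-E)_+\le C\beta\Delta. \tag{13}$$

The next lemma takes the interaction of particles into account. A *rectangle* $Q$ consists of steps $k_1\le k<k_2$ and levels $I=[u-r,u)$. Its *height* is $r$ and its *width* is $\Delta:=(k_2-k_1)/N$. Particle $j$ *meets* $Q$ if $\nu_{k_1}(u-r)<j\le\nu_{k_2}(u)$. Let $m(Q)$ be the number of such particles.

LEMMA 4.1. *Fix $\beta>0$ and $r>0$. For large $N$ and any pattern, the crossings in $Q$ satisfy*

$$\int_Q(E-\log\beta-1)\ge-\beta\Delta(r+C)-Cm(Q)\qquad\text{if }r\ge1, \tag{14}$$

$$\int_Q(E-\log\beta)\ge-C\beta\Delta-Cm(Q)r\qquad\text{if }r\le1. \tag{15}$$

*Both remain true if all particles below a given index are left out of the integral and of $m(Q)$.*

Proof. For the last assertion, apply the argument below to $\max\{\nu_k,j_0\}$. This does not change the gain of any particle $j>j_0$.

Cutting off the integral (11) at $u$ changes $G$ by at most $L(u-t)$. The truncated gain, integrated over the crossings of step $k$, is

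$$\frac14\iint_{t<t'\text{ in }I}\frac{(\chi_{k+1}-\chi_k)(t)\,(\chi_k+\chi_{k+1})(t')}{\sinh(t'-t)}\,dt\,dt'.$$

The part $\chi_{k+1}(t)\chi_{k+1}(t')-\chi_k(t)\chi_k(t')$ of the numerator telescopes in $k$. Its total is at most $Cm(Q)\min\{r,1\}$, because $\chi_k(t)\chi_k(t')=1$ unless a particle lies between $t$ and $t'$. The remaining part equals $\int_I(\nu_{k+1}-\nu_k)G_k$, where

$$G_k(t):=-\tfrac12\chi_k(t)\ \mathrm{p.v.}\!\int_I\frac{\chi_k(t')\,dt'}{\sinh(t'-t)}.$$

Thus for every $s$,

$$\int_Q(G-s)\le\sum_k\int_I(G_k-s)_++\int_QL(u-t)+Cm(Q)\min\{r,1\}. \tag{16}$$

We claim that for $s\ge s_0(r)$,

$$\int_I(G_k-s)_+\le\begin{cases}\frac2\pi e^{-s}(r+C),& r\ge1,\\ Cre^{-s},& r\le1.\end{cases} \tag{17}$$

Then (14) follows from (16) with $s=\log(2N/(\pi\beta))$. For (15), take $s=\log(2eNr/(\pi\beta))$ and use $\int_Q(L(u-t)+\log r)\le Cm(Q)r$.

To prove (17), consider

$$f(\zeta):=i\exp\Bigl(-\frac12\int_I\frac{\chi_k(t')\,dt'}{\sinh(t'-\zeta)}\Bigr),\qquad0<\operatorname{Im}\zeta<\pi.$$

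The imaginary part of the kernel is positive and has integral $\pi$ over the line, so $\operatorname{Im}f>0$. On $I$ the boundary value of $f$ is $e^{G_k}$ where $\chi_k=1$, and $-e^{-G_k}$ where $\chi_k=-1$.

Let $\mathcal U$ be the Poisson extension to the upper half-plane of $(\operatorname{sgn}(x)\log|x|-s)_+$. As $s\to\infty$, uniformly on compact sets,

$$\mathcal U(w)=(1+o(1))\,\pi^{-1}e^{-s}\operatorname{Im}(w-1/w).$$

The function $\mathcal U\circ f$ is positive and harmonic in the strip. It therefore dominates the Poisson integral of its boundary values $(G_k-s)_+$ on $I$.

If $r\le1$, evaluate at the point lying at height $r$ above the midpoint of $I$. There $|\log|f||\le C$, and the Poisson kernel is at least $1/(Cr)$ on $I$. This gives the second case of (17).

If $r\ge1$, integrate along the line $\operatorname{Im}\zeta=1/r$ over the $1$-neighborhood $I^+$ of $I$. At that height the Poisson kernel has mass at least $(1+C/r)^{-1}$ in $[-1,1]$. With $V:=\operatorname{Im}(f-1/f)$, we obtain for large $s$

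$$\int_I(G_k-s)_+\le(1+C/r)\,\pi^{-1}e^{-s}\int_{I^+}V(t+i/r)\,dt.$$

Now $f(\bar\zeta+i\pi)=1/\overline{f(\zeta)}$. Hence $V$ is symmetric about the middle line of the strip, on which $|f|=1$ and $V\le2$. The Poisson formula in the strip of width $d=\pi-2/r$ gives

$$V(\cdot+i/r)*p\le2,\qquad p(\tau):=d^{-1}\operatorname{sech}(\pi\tau/d).$$

Since $V\ge0$, its integral over any unit interval of the line is at most $C$. The probability density $p$ decays exponentially, so integrating the last inequality over $I^+$ gives $\int_{I^+}V\le2r+C$. This proves (17). □

Lemma 4.1 cannot isolate a group of particles that is closely followed by many others. To treat such a group we use the matrices of Theorem 3.2. For the rest of this section we assume:

> **(A)** The pattern is a maximizer with $t_1^N\ge0$. The integer $R$ exceeds a suitable absolute constant, $a$ is an integer with $0\le a\le R$, $b=a+R$, and $R\le J\le R^{1.01}$.

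Divide the steps into consecutive *blocks* of $h:=\lfloor Ne^{-4\sqrt R}\rfloor$ steps, the last block possibly shorter. Put $x:=R^{-1/4}$ and

$$\Phi_k(t):=\int_x^1\frac{(\chi_k+\chi_{k+1})(t+\tau)}{\sinh\tau}\,d\tau .$$

Note that $|\Phi_k|\le C\log R$.

LEMMA 4.2. *Assume (A). There is a set of at most $Ne^{-\sqrt R}$ exceptional steps with the following property. If $k\le k'$ are non-exceptional steps of one block, $a\le t\le b$ and $\nu_{k'+1}(t)\le3J$, then $|\Phi_k(t)-\Phi_{k'}(t)|\le1$.*

Proof. Fix $t\in I_0:=[a-3,b+3]$, and apply Lemma 3.3 with $z=ie^t$ and $w=1-1/h$. Then $\gamma_k=i\tan\theta_k$ with $|\theta_k|<\pi/2$, and the vectors $v_k:=(X_k,-iY_k)/\sqrt{\delta_k}$ are real. By (9), $v_k$ is obtained from $v_{k-1}$ by applying $\operatorname{diag}(1,w)$ and then rotating through $\theta_k$. So $|v_k|$ is nonincreasing, and $|v_1|=1$.

Let $k_*:=N-4Rh$. Since $\|H_N\|\le1$ and $t\le2R+3$, formula (10) gives

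$$e^{-5R}|\mathbf w_N|^2\le\sum_kw^{2(N-k)}|v_k|^2\le\bigl(e^{-8R}+|v_{k_*}|^2\bigr)|\mathbf w_N|^2.$$

Hence $|v_{k_*}|^2\ge e^{-6R}$.

By (7), the angle $\theta_1+\dots+\theta_{k+1}$ is congruent modulo $\pi$ to

$$U_k(t):=\tfrac\pi2-\tfrac14\bigl((\chi_k+\chi_{k+1})*\operatorname{sech}\bigr)(t).$$

Rotate $v_{k+1}$ back through this angle and call the result $\tilde v_k$. Then

$$\tilde v_{k+1}=\tilde v_k-h^{-1}\langle\tilde v_k,\mathbf n_k\rangle\mathbf n_k,\qquad \mathbf n_k:=(\sin U_k,\cos U_k).$$

Suppose that $|\tilde v|^2$ loses the fraction $\lambda$ of its value during a block, and rescale its initial value to $1$. Then $\sum\langle\tilde v_k,\mathbf n_k\rangle^2\le h\lambda$ over the block. By the Cauchy–Schwarz inequality, $\tilde v_k$ stays within $\sqrt\lambda$ of its initial value. Therefore

$$\sum_{k\text{ in the block}}\sin^2(U_k-\vartheta)\le4h\lambda,$$

where the angle $\vartheta$ depends only on the block and on $t$. Over all but the last $4R+2$ blocks, the numbers $\lambda$ sum to at most $6R$.

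Call a step $k$ exceptional in any of the following cases:

(a) It lies in one of the last $4R+2$ blocks.

(b) It satisfies $\int_{I_0}\sin^2(U_k-\vartheta)\,dt>e^{-2\sqrt R}$.

(c) In its block, the crossings with $j\le3J$ and $t\in I_0$ have total measure greater than $1/2$.

The number of exceptional steps is at most $Ch(R^2e^{2\sqrt R}+JR)\le Ne^{-\sqrt R}$.

Now let $k,k',t$ be as in the statement. Put

$$f:=\tfrac14(\chi_{k'}+\chi_{k'+1}-\chi_k-\chi_{k+1}),\qquad Z:=U_k-U_{k'}=f*\operatorname{sech}.$$

We have $|f|\le1$, so $Z$ is Lipschitz and $|Z|\le\pi$. Since (b) fails for both steps, $|\sin Z|\le Ce^{-2\sqrt R/3}$ on $I_0$. Since (c) fails, $f$ vanishes on at least half of $[t-1,t]$, and so $|Z(t)|\le\pi-1/C$. By continuity, $|Z|\le Ce^{-2\sqrt R/3}$ on all of $I_0$.

Let $\xi:=R^{-1/3}$. On the region $[t-2,t+3]+i[0,(\pi-\xi)/2]$, the function $Z$ is analytic and bounded by $C\log R$. Seen from a point $t+\tau+i(\pi/2-\xi)$ with $0\le\tau\le1$, the lower side has harmonic measure at least $\xi/C$. By the two-constants theorem, $|Z|\le R^{-1}$ at these points.

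The real part of $Z$ at such a point is $\pi(f*p)(t+\tau)$, where

$$p(\tau):=\frac{\cosh\tau\,\sin\xi}{\pi(\sinh^2\tau+\sin^2\xi)}.$$

This is an even probability density with $\int|\tau|p\le C\xi\log R$. The function $\phi:=\mathbf 1_{[x,1]}/\sinh$ has total variation at most $C/x$. Consequently

$$\tfrac14|\Phi_k(t)-\Phi_{k'}(t)|\le R^{-1}\|\phi\|_1+\|\phi-\phi*p\|_1\le CR^{-1/12}\log R,$$

which proves the lemma. □

LEMMA 4.3. *Assume (A). Suppose that $m\ge R^{0.9}$ consecutive particles, with indices at most $3J$, cross every level of a unit interval $I\subset[a,b]$ within a window of at most $2R^{-0.8}N$ consecutive steps. Then these crossings satisfy*

$$\int E\ge m\,(1.05\log R-C).$$

Proof. Put $\beta:=R^{1.05}$, and let $q$ be the largest index in the group. We leave out all particles of smaller index than those of the group. The crossings are divided according to their distance from particle $q$.

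*Crossings far from particle $q$.* Consider the dyadic subintervals $\omega=[u-r,u)$ of $I$ with $r\ge r_0$, where $r_0$ is the largest power of $2$ below $e^{-5\sqrt R}$. Put $k_\omega:=k_q(u+r)$. If $\omega'$ is the parent of $\omega$, then

$$k_q(u+3r)\le k_{\omega'}\le k_\omega.$$

Let $Q_\omega$ consist of the levels $\omega$ and those steps of the window that satisfy $k_{\omega'}\le k<k_\omega$. For $\omega=I$ the lower restriction is omitted. Empty rectangles are discarded.

These rectangles are disjoint, and no particle of index $q$ or more meets them. Each step lies in at most two rectangles of a given height. Their widths therefore sum to at most $CR^{-0.8}\sqrt R$.

If particle $j$ meets $Q_\omega$ and $\omega\ne I$, then

$$k_j(u)<k_q(u+r),\qquad k_j(u-r)\ge k_q(u+3r).$$

By monotonicity, it cannot also meet a rectangle $Q_{\tilde\omega}$ with $[\tilde u-\tilde r,\tilde u+3\tilde r]\subset[u,u+r]$. Consider the middle thirds of the intervals $[u,u+r]$ for the rectangles that $j$ meets. Two of them can intersect only if the ratio of their lengths is less than $16$. They have bounded overlap, so the heights of these rectangles sum to at most $C$.

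Summing (15) now gives

$$\int_{\bigcup Q_\omega}(E-\log\beta)\ge-CR^{0.75}-Cm\ge-Cm.$$

*The remaining crossings.* At a given level $t$ these have consecutive indices, and their steps lie between $k_q(t+2r_0)$ and $k_q(t)$. A given block boundary falls in this range only for $t$ in a set of measure at most $2r_0$. Hence, outside a set of levels of measure $Ce^{-\sqrt R}$, all the remaining crossings of a level lie in one block.

Split the integral (11) at $t+x$ and $t+1$. This gives

$$E\ge E_0-\tfrac12(-1)^j\Phi_k(t)-C,\qquad E_0:=\log N-\bigl(L(t_j^k-t)-L(x)\bigr)_+.$$

Let $\mu$ be the measure of the remaining crossings that occur in exceptional steps. Apply (12) with $\beta$ on the non-exceptional steps, and with $e^{\sqrt R}$ in place of $\beta$ on the exceptional ones. Since $\beta R^{-0.8}x=1$, we obtain

$$\int(E_0-\log\beta)\ge\tfrac12\sqrt R\,\mu-Cm.$$

By Lemma 4.2, the non-exceptional values of $\Phi_k(t)$ in one block agree up to $1$. The signs $(-1)^j$ alternate. It follows that

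$$\Bigl|\int(-1)^j\Phi_k\Bigr|\le Cm+C(1+\mu)\log R.$$

Thus $\int(E-\log\beta)\ge-Cm$ for the remaining crossings as well. □

## 5. A Comparison Argument.

Suppose that particles cross level $b$ at a definite rate after a delay $y_0\ge0$, in the sense that

$$\nu_k(b)\ge2J(k/N-y_0)\qquad\text{for all }k. \tag{18}$$

We shall show that a maximizer obeys a similar bound at a smaller level, with only a slightly longer delay. With $R=b-a$, define

$$B(t):=J\Bigl(1+\frac{t-a}R\Bigr),\qquad F_k(t):=B(t)(k/N-y_0).$$

Let $W$ be the distribution function of the uniform law on $[R,2R]$. To each crossing with $a\le t<b$ assign the weight

$$p(j,t):=W\bigl(F_{k_j(t)}(t)-j\bigr).$$

All other crossings get weight zero. Note that $p=0$ for $j>2J$.

LEMMA 5.1. *Let $1\le R\le J$, and let a maximizer satisfy (18). For large $N$, the integral $\int p\,(E-\log B)$ is bounded above by a constant depending only on $R$ and $J$. If in addition $n(a)\ge2J$, then*

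$$\int p\,(E-\log B)\le C(R^2+J^2/R). \tag{19}$$

Proof. Choose $\alpha$ uniformly at random in $[R,2R]$, and put $\nu_k^\alpha(t):=\lfloor F_k(t)-\alpha\rfloor$ for $t\ge a$. Define

$$\hat\nu_k:=\max\{\nu_k,\min\{\nu_k^\alpha,n\}\}\ \text{ on }[a,b),\qquad\hat\nu_k:=\nu_k\ \text{ elsewhere}.$$

By (18), this is a pattern with the same last row. Let $\Omega$ be the set of crossings that occur at an earlier step in $\hat\nu$ than in $\nu$. The probability that $(j,t)\in\Omega$ is $p(j,t)$.

Only the costs of crossings with $j\le2J$ and $t<b$ can change. We use the following consequence of (11). If the functions $\nu_k,\nu_{k+1}$ are left unchanged on $[t,t')$, then the cost of the crossing at level $t$ in step $k$ changes by at most $2L(t'-t)$. Put $\tau_j^k:=\inf\{t\ge a:\nu_k^\alpha(t)\ge j\}$.

*Crossings outside $\Omega$.* The step $k$ is unchanged. Rows $k$ and $k+1$ of $\hat\nu$ and $\nu$ agree on $[t,\tau_j^k)$. If $t<a$, the cost changes by at most $2L(a-t)$. If $t\ge a$, then $\tau_j^k$ is infinite or an affine function of $\alpha$ with slope at least $R/J$, so the expected change is at most $CJ/R^2$. The expected total is at most $CJ^2/R$.

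*Crossings in $\Omega$.* The new step $k$ is the one in which $\nu^\alpha(t)$ reaches $j$, and we have $t<t_j^k$. Rows $k$ and $k+1$ of $\hat\nu$ and $\nu^\alpha$ agree from $t$ up to

$$\min\{b,\ t_j^k,\ \tau_{j+1}^{k+1}\}.$$

The third bound is not needed if $n(a)\ge2J$. In any case it exceeds $t+R/(2J)$ for large $N$.

For given $(j,t)$, each value of $k$ has probability at most $2J/(NR)$. Let $E^\alpha$ be the cost (11) computed from $\nu^\alpha$. Replacing the new cost by $E^\alpha$ on $\Omega$ produces an expected error of at most

$$CJ+\sum_{j\le2J}\sum_k\frac{4J}{NR}\int_{t<t_j^k}L(t_j^k-t)\,dt\le CJ^2/R.$$

If $n(a)<2J$, a constant depending on $R$ and $J$ must be added.

*The value of $E^\alpha$.* The jumps of $\nu_k^\alpha$ form an arithmetic progression of density $D:=(J/R)(k/N-y_0)$. At the crossing,

$$D\ge\frac{j+R}{2R}-o(1)\qquad(N\to\infty).$$

Gauss's product formula and Poisson summation give

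$$\sum_{i\ge1}(-1)^{i-1}L(i/D)=\log\sum_{i\in\mathbb Z}e^{-i^2/D}=\tfrac12\log(\pi D)+O(e^{-D}).$$

Put $\xi:=j+\alpha-F_k(t)\in(0,B(t)/N]$. The gain is $L(\xi/D)$ minus twice the last sum, up to $o(1)$. Hence

$$E^\alpha=1+\log(N\xi)+O(e^{-j/(2R)})+o(1).$$

The values of $\alpha$ for which $(j,t)\in\Omega$ form an interval. As $\alpha$ runs through it, $\xi$ cycles through $(0,B/N]$, and the mean of $1+\log(N\xi)$ over a cycle is $\log B$. Therefore the expectation of $\int_\Omega(E^\alpha-\log B)$ is at most

$$CR\sum_{j\ge1}e^{-j/(2R)}+o(1)\le CR^2.$$

Finally, the total gain of $\hat\nu$ does not exceed that of $\nu$. Taking expectations proves both assertions. □

THEOREM 5.2. *There is an absolute constant $K$ with the following property. Assume (A), (18) and $n(a)\ge2J$. Then for large $N$,*

$$\nu_k\Bigl(a+\frac R9\Bigr)\ge\frac J2\Bigl(\frac kN-y_0-\frac{KR}J\Bigr)\qquad\text{for all }k. \tag{20}$$

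Proof. Divide $[a,b)$ into strips whose heights are integers between $R^{0.1}$ and $3R^{0.1}$. Divide the steps into windows of widths between $R^{-0.8}$ and $2R^{-0.8}$. Call the resulting rectangles *cells*.

Suppose that (20) fails at some $k$. Let $k_1$ be the last window boundary not exceeding $k$, and put $\delta:=k_1/N-y_0$. Then

$$\delta\ge\frac{KR}{2J},\qquad \nu_{k_1}(t)\le\frac{J\delta}2\quad\text{for }t\le a+\frac R9. \tag{21}$$

Put $\theta:=-1/3$ on the cells that lie before step $k_1$ and at levels at most $a+R/9$. Put $\theta:=0$ on all other cells. We first show that

$$\int p\,(E-\log B-1-\theta)\ge-\int_a^b\frac BN\sum_ke^\theta\,W(F_k-\nu_k)\,dt-CR^2. \tag{22}$$

By (13) with $\beta=1$, every weight $0\le p'\le p$ satisfies

$$\int p'(E-\log B-1-\theta)\ge-C\log R\int p'-CJ. \tag{23}$$

We may therefore discard a part of $p$ of total mass $O(JR^{0.9})$.

Consider only the particles $j\le3J$. Say that a particle *traverses* a cell if it crosses all the levels of the cell within its window. A particle that meets a cell without traversing it lies in that strip at one of the two ends of the window. This happens for at most $CR^{0.8}$ cells per particle.

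*Cells met by at most $2R^{0.9}$ particles.* Replace $p$ by the constant $p_Q:=W(\min_QF-\max_Q\nu)$, with the extrema taken over the closed cell. Then $0\le p-p_Q\le CR^{-0.1}$, so the discarded mass is $O(JR^{0.9})$ in total. Also $p_Q\le W(F_k-\nu_k)$ on the cell. If $p_Q>0$, no particle beyond index $2J$ meets it.

Apply (14) with $\beta=e^\theta\min_QB$. The main term $-p_Q\beta\Delta r$ is at least the contribution of the cell to the integral on the right of (22). The terms $C\beta\Delta$ and $Cm(Q)$, and the variation of $\log B$ within strips, contribute $O(JR^{0.9})$ in total.

*Other cells.* Discard the particles that do not traverse the cell. If fewer than $R^{0.9}$ traverse it, discard these too; they are outnumbered by those that do not. The discarded mass is $O(JR^{0.8}R^{0.1})$ in total.

Otherwise the traversing particles are consecutive, and we split them into groups of between $R^{0.9}$ and $3R^{0.9}$ particles. On each group $p$ varies by at most $CR^{-0.1}$, so we may replace it by its infimum. Since $B\le2R^{1.01}$, Lemma 4.3 shows that each group contributes a nonnegative amount. This proves (22).

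Now let $\widehat W(v):=\int_0^vW$. Fix $t$, and sum the increments of $\widehat W(F_k-\nu_k)$ over $k<\kappa$. Since $W$ has Lipschitz constant $1/R$, we find

$$\sum_{j:\,k_j(t)<\kappa}p(j,t)=\frac BN\sum_{k<\kappa}W(F_k-\nu_k)-\widehat W(F_\kappa-\nu_\kappa)+O(J/R). \tag{24}$$

The term in $\widehat W$ vanishes for $\kappa=N$, because $n(a)\ge2J$.

Let $I_1$ be the union of the strips on which $\theta$ is not identically zero. Its length is at least $R/10$. Insert (24), with $\kappa=N$ and with $\kappa=k_1$, into (22). Using $e^{-1/3}-1+\frac13\le\frac1{18}$, we obtain

$$\int p\,(E-\log B)\ge\int_{I_1}\Bigl(\frac13\widehat W(F_{k_1}-\nu_{k_1})-\frac B{18N}\sum_{k<k_1}W(F_k-\nu_k)\Bigr)dt-CR^2.$$

The sum is at most $\delta N$. By (21), $\widehat W(F_{k_1}-\nu_{k_1})\ge B\delta/2-2R$ on $I_1$. The right side is therefore at least $(K/180-C)R^2$. This contradicts (19) if $K$ is a sufficiently large absolute constant. □

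## 6. Passage to the Limit.

We now assume (2) and complete the proof of Theorem 1.1. By scaling we may take $\sigma_1^*<1$. Put

$$t_j^*:=\log(1/\sigma_j^*),\qquad n^*(t):=\#\{j:t_j^*\le t\}.$$

We have $\sum_jt_j^*/j^2=\int_0^\infty\sum_{j>n^*(t)}j^{-2}\,dt$. So (2) says that $\int^\infty dt/n^*(t)<\infty$.

**Choice of scales.** Let $b_m:=8^m$ and $R_m:=b_{m+1}-b_{m-1}$, so that $b_m=b_{m-1}+R_m/9$. For large $m$ put

$$A_m:=\min\{n^*(b_{m-1})/2,\ b_m^{1.01}\},\qquad J_m:=\inf_{i\ge m}4^{m-i}A_i.$$

Then $J_{m+1}\ge4J_m$, and

$$\sum_m\frac{b_m}{J_m}\le\sum_i\frac{b_i}{A_i}\sum_{m\le i}2^{m-i}<\infty.$$

Hence $R_m\le J_m\le R_m^{1.01}$ for all $m$ beyond some large $m_0$, and

$$\eta_m:=K\sum_{i\ge m}R_i/J_i\longrightarrow0.$$

For each $M>m_0$ choose $N=N(M)\ge M$ sufficiently large. Choose a positive, strictly increasing last row with

$$0\le\min\{t_j^*,b_M\}-t_j^N\le1/M,$$

and take a maximizer. For fixed $t$ we have $n(t)=n^*(t)$ when $M$ is large. We claim that

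$$\nu_k(b_m)\ge\tfrac12J_m(k/N-\eta_m)\qquad(m_0\le m\le M). \tag{25}$$

For $m=M$ this holds because $\nu_k(b_M)=k$. Theorem 5.2, with $a=b_{m-1}$, $b=b_{m+1}$, $J=J_m$ and $y_0=\eta_{m+1}$, carries it from $m+1$ to $m$.

**A uniform bound on the cost.** Fix $j$, $t_0$ and $\delta>0$. Apply the first assertion of Lemma 5.1 with $a=0$, $b=R=b_m$, $J=J_m/4$ and $y_0=\eta_m$. Here $m$ is fixed so large that $b_m>t_0$, $J\ge R$ and $J(\delta-\eta_m)\ge2R+j$. Then $p(j,t)=1$ whenever $t\le t_0$ and $k_j(t)\ge\delta N$. The negative part of the cost is controlled by (13). We conclude that

$$\limsup_{M\to\infty}\int_{t\le t_0,\ k_j(t)\ge\delta N}|E(j,t)|\,dt<\infty. \tag{26}$$

**The limit operator.** Let $c_k$ be given by Theorem 3.2, and let $T^{(M)}$ be convolution with $\sum c_k\delta_{k/N}$ on $L^2(0,1)$. It is unitarily equivalent to $T_N\otimes I$, so it is a contraction. Along a subsequence it converges weakly to a real convolution operator $T$.

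Each $T^{(M)}$ commutes with the integration operator, which is compact and has dense range. The convergence is therefore strong. Let $\mathcal P_N$ be the projection onto step functions of mesh $1/N$. The operators $T^{(M)}\Pi\mathcal P_N$ are unitarily equivalent to $H_N\oplus0$ and converge strongly to $T\Pi$.

By the max-min principle, $T\Pi$ is compact. Its $i$-th positive eigenvalue is at most $\sigma_{2i-1}^*$, and its $i$-th negative eigenvalue has modulus at most $\sigma_{2i}^*$. To obtain equality throughout, it suffices to prove that

$$\#\{i:\sigma_i(T)\ge e^{-t}\}\ge n^*(t)\qquad\text{for almost every }t. \tag{27}$$

**The limiting crossing times.** By Helly's theorem, we may assume that $k_j(t)/N\to y_j(t)$ for all $j$ and all $t\ge t_j^*$. The limits have three properties.

(a) *$y_j(t)>0$.* With $k=k_1(t)+1$ we have $\|T_k\|\ge e^{-t}$. The matrix $T_N$ has $q=\lfloor N/k\rfloor$ diagonal blocks equal to $T_k$. By Ky Fan's maximum principle, the mean of its $q$ largest singular values is at least $e^{-t}$. Since $\sigma_i^*\to0$ and $b_M\to\infty$, the number $q$ stays bounded.

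(b) *$y_j$ is strictly decreasing.* Otherwise particle $j$ crosses a fixed interval of levels in $o(N)$ steps. By (13), with $\beta$ arbitrarily large, its cost there tends to infinity. This contradicts (a) and (26).

(c) *$y_j(t)<y_{j+1}(t)$ for almost every $t\ge t_{j+1}^*$.* Write $E=\log(2eN/\pi)-L(t_j^k-t)+\Psi$, where

$$\Psi(j,t):=\int_{t_j^k}^\infty\frac{1-\frac12(-1)^j(\chi_k+\chi_{k+1})(t')}{\sinh(t'-t)}\,dt'$$

has a nonnegative integrand. By (12), (26) and (a), the integrals of $\Psi(j,\cdot)$ over compact subsets of $[t_j^*,\infty)$ stay bounded.

Suppose that $y_j(t)=y_{j+1}(t)$. By (b), for almost every $t'>t$ none of the numbers $y_i(t')$ equals this common value. For such $t'$ and large $M$, the count $\nu_k(t')$ is constant for $k_j(t)\le k\le k_{j+1}(t)+1$, and it is at least $j+1$. The integrands of $\Psi(j,t)$ and $\Psi(j+1,t)$ then add up to $2/\sinh(t'-t)$, which is not integrable at $t$. By Fatou's lemma, $\Psi(j,t)+\Psi(j+1,t)\to\infty$. A second application of Fatou's lemma shows that such levels $t$ form a null set.

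**Identification of the singular values.** Let $T_{[y]}$ be the compression of $T$ to $L^2(0,y)$. It is norm continuous in $y$, since $T$ is compact. Put

$$\nu(y,t):=\#\{i\le n^*(t):y_i(t)<y\},$$

and let $g(y,\zeta)$ be the right side of (7) formed with $\nu(y,\cdot)$. By (b), if $k/N\to y$ then $g_k(e^\zeta)\to g(y,\zeta)$. For fixed $\zeta$, these numbers are bounded and bounded away from zero. Divide (10) by $N$, take $w=1$ and pass to the limit. For $0<\operatorname{Im}\zeta<\pi$ we obtain

$$\bigl\langle(I-e^{2\zeta}T_{[y]}T_{[y]}^*)^{-1}\mathbf 1,\mathbf 1\bigr\rangle_{L^2(0,y)}=\frac14\int_0^y\bigl(g+g^{-1}\bigr)^2(y',\zeta)\,dy'. \tag{28}$$

Fix a level $t$, different from all $t_i^*$, at which the functions $y_i$ are continuous and (c) holds. Let $j\le n^*(t)$. By (a) and (b), $0<y_j(t)<1$. We claim that $e^{-t}$ is a singular value of $T_{[y_j(t)]}$.

For $y$ near $y_j(t)$, the function $\nu(y,\cdot)$ has exactly one jump in a fixed neighborhood of $t$. The jump has size one, and its position tends to $t$ as $y\to y_j(t)$. Hence $g(y,\cdot)$ continues to a fixed disc about $t$, with one simple zero or one simple pole there. So $(g+g^{-1})^2$ has exactly one pole in the disc, and it is double.

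Suppose the claim is false. Then for all $y$ near $y_j(t)$, the left side of (28) is analytic in a fixed disc about $t$. Integrate (28) against $1$ and against $\zeta$ around a small circle, and differentiate in $y$. For almost every such $y$, both $(g+g^{-1})^2$ and $\zeta(g+g^{-1})^2$ have zero residue at the pole. This is impossible at a double pole, and the claim follows.

Thus $e^{-t}$ is a singular value of $T_{[y]}$ for $n^*(t)$ different values of $y$. Each $\sigma_i(T_{[y]})$ is nondecreasing in $y$, so it takes only countably many values more than once. Apart from countably many $t$, the corresponding indices $i$ are therefore all different. Each of them satisfies $\sigma_i(T)\ge e^{-t}$. This proves (27).

**Injectivity.** For any convolution operator, the primitive of $Tf$ is $(T\mathbf 1)*f$. Titchmarsh's theorem [14] states that the left endpoints of supports add under convolution. It follows that

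$$\ker T=L^2(1-\delta,1),\qquad\delta:=\inf\operatorname{supp}T\mathbf 1, \tag{29}$$

and that $T_{[y]}=0$ for $y\le\delta$. By (25), $y_1(t)\to0$ as $t\to\infty$. We have just shown that $T_{[y_1(t)]}\ne0$ for almost every $t>t_1^*$. Hence $\delta=0$ and $T$ is injective. The proof of Theorem 1.1 is complete. □

## 7. Two Consequences.

The first consequence is the counterpart, for compact operators on a finite interval, of Treil's description of the moduli of Hankel operators [15].

COROLLARY 7.1. *Let $A\ne0$ be a compact nonnegative operator on a separable Hilbert space. Then $A$ is unitarily equivalent to $(T^*T)^{1/2}$ for some convolution operator $T$ if and only if its positive eigenvalues form an infinite sequence satisfying (2) and its kernel is trivial or infinite-dimensional.*

Proof. Necessity follows from Section 2 and (29). Theorem 1.1 covers the case of a trivial kernel. For an infinite-dimensional kernel, rescale the solution to $(0,1/2)$ and delay it by $1/2$. □

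The second concerns other model spaces. For an inner function $\Theta$ on the disc and $\varphi\in H^\infty$, let $A_\varphi^\Theta$ be the compression to $H^2\ominus\Theta H^2$ of multiplication by $\varphi$.

COROLLARY 7.2. *Let $\Theta$ be a nonconstant singular inner function whose measure is purely atomic. The singular value sequences of the nonzero compact operators $A_\varphi^\Theta$ are exactly the positive nonincreasing null sequences satisfying (2).*

Proof. For a single atom this is Theorem 1.1, by conformal mapping and Sarason's theorem. In general, let $\Theta_0$ be the factor of $\Theta$ belonging to one atom. If $\varphi=\varphi_0\Theta/\Theta_0$, then $\bar\Theta\varphi=\bar\Theta_0\varphi_0$ on the circle. So $A_\varphi^\Theta$ and $A_{\varphi_0}^{\Theta_0}$ have the same singular values, which gives sufficiency.

If $A_\varphi^\Theta\ne0$, then $\Theta$ does not divide $\varphi$, and so some such factor $\Theta_0$ does not divide $\varphi$. The operator $A_\varphi^{\Theta_0}$ is then a nonzero compression of $A_\varphi^\Theta$. Its singular values are no larger and they satisfy (2), which gives necessity. □

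We finally remark that our results concern existence for compact operators. We have not described all solutions of the (VISVP), nor the moduli of non-compact convolution operators.

## REFERENCES

[1] V. M. Adamjan, D. Z. Arov and M. G. Krein, Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur–Takagi problem, Math. USSR-Sb., 15(1971), 31-73.

[2] M. T. Chu, Numerical methods for inverse singular value problems, SIAM J. Numer. Anal., 29(1992), 885-903.

[3] P. Delsarte and Y. Genin, Spectral properties of finite Toeplitz matrices, in Mathematical Theory of Networks and Systems (Beer-Sheva, 1983), Springer, 1984, 194-213.

[4] P. Gérard and S. Grellier, Spectral inverse problems for compact Hankel operators, arXiv:1201.4971.

[5] P. Gérard and S. Grellier, Multiple singular values of Hankel operators, arXiv:1402.1716.

[6] K. Glover, J. Lam and J. R. Partington, Rational approximation of a class of infinite-dimensional systems I: Singular values of Hankel operators, Math. Control Signals Systems, 3(1990), 325-344.

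[7] V. V. Peller, Hankel Operators and Their Applications, Springer, New York, 2003. (A general reference for the results of [1, 9, 12, 15].)

[8] H. J. Landau, The inverse eigenvalue problem for real symmetric Toeplitz matrices, J. Amer. Math. Soc., 7(1994), 749-767.

[9] A. V. Megretskii, V. V. Peller and S. R. Treil, The inverse spectral problem for self-adjoint Hankel operators, Acta Math., 174(1995), 241-309.

[10] F. W. Nijhoff, O. Ragnisco and V. B. Kuznetsov, Integrable time-discretisation of the Ruijsenaars–Schneider model, Comm. Math. Phys., 176(1996), 681-700.

[11] A. Pushnitski and D. Yafaev, Sharp estimates for singular values of Hankel operators, arXiv:1412.0551.

[12] D. Sarason, Generalized interpolation in $H^\infty$, Trans. Amer. Math. Soc., 127(1967), 179-203.

[13] E. M. Stein and G. Weiss, An extension of a theorem of Marcinkiewicz and some of its applications, J. Math. Mech., 8(1959), 263-284.

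[14] E. C. Titchmarsh, The zeros of certain integral functions, Proc. London Math. Soc. (2), 25(1926), 283-302.

[15] S. R. Treil, An inverse spectral problem for the modulus of the Hankel operator, and balanced realizations, Leningrad Math. J., 2(1991), 353-375.

[16] Theory and applications of Hardy-space resultants, preprint, arXiv:2612.41445.
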